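# A SHORT PROOF OF THE LOCAL CONVERGENCE OF TWO HIGHER ORDER METHODS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma and Parhi gave convergence radii, error bounds and a uniqueness ball for two three-step Newton-type methods. They assume that the first derivative is invertible at the solution and Hölder continuous on a convex domain containing the convergence ball. We give a short, self-contained proof of both of their theorems, with the same hypotheses and constants. The error of every substep is expressed exactly through one remainder, so a single integral formula yields all the estimates and the uniqueness. The argument also closes a gap in the published proof for the sixth-order method.

**Key Words and Phrases:** Banach space, local convergence, Newton-type methods, Hölder condition, linearization error.

**2020 Mathematics Subject Classification:** 65J15, 47J25, 49M15.

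## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subseteq X$ be convex, and let $F:\Omega\to Y$ be Fréchet differentiable. We are concerned with approximating a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Many fast solvers for (1.1) follow a Newton step by further corrections. Cordero, Hueso, Martínez and Torregrosa [2] studied two schemes of this kind. The first extends the method of Weerakoon and Fernando [13]:

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-2[F'(x_n)+F'(y_n)]^{-1}F(x_n),\\ x_{n+1}&=z_n-F'(y_n)^{-1}F(z_n). \end{aligned} \tag{1.2}$$

The second differs in the middle substep:

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n-F'(x_n)^{-1}[2I-F'(y_n)F'(x_n)^{-1}]F(y_n),\\ x_{n+1}&=z_n-F'(y_n)^{-1}F(z_n). \end{aligned} \tag{1.3}$$

For sufficiently smooth systems their orders are five and six.

Sharma and Parhi analysed (1.2) under a Lipschitz condition on $F'$ in [10], and both methods under a Hölder condition in [11]. Related first-derivative analyses appear in [1, 9]. Remesh et al. [7] obtained order six for a method of Cordero type from assumptions on $F'$ alone. Saeed et al. [8] obtained the orders of the Weerakoon–Fernando method and two modifications without Taylor expansions.

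Here we reprove Theorems 2.1 and 2.2 of [11]. After normalizing to $x^*=0$ and $F'(0)=I$, we write the error of each substep in terms of

$$E(v,w)=F'(v)w-F(w).$$

This removes several parts of the argument in [11].

- No growth lemma for $F$ and $F'$ is needed, because $F$ enters the estimates only through $E$.
- The two-point Hölder condition is used only for the Newton substep. Mixed integrals involving $\|y_n-\theta x_n\|^p$ do not occur.
- Uniqueness is a special case of the bound on $E$, and needs no averaged derivative or further inversion.
- The seven auxiliary root-existence arguments are replaced by monotonicity on one interval.
- The second theorem needs just one additional identity.

That identity also closes a gap. In [11, (2.47)], the coefficient $2$ of $\|F'(x_0)^{-1}F(y_0)\|$ is lost between two consecutive lines. If it is kept, that calculation gives $1+2t+t^2$ where the theorem asserts $1+t+t^2$, with $t$ as in (2.14) below. We prove the bound as asserted.

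The ingredients are classical. The normalization is the affine invariance of Deuflhard and Heindl [3]. Writing the error of a Newton-like step as an inverse operator applied to a remainder is standard [6], and $E(w,w)$ is the linearization error used by Ferreira [4]. The uniqueness radius, and its derivation from a remainder bound, come from the theory of Newton's method [4, 5, 12]. The identities for the first two substeps of (1.2) are already used, in integral form, in [11]. Our contribution is the reduction of both theorems to one remainder, in particular through identity (2.17).

Section 2 contains the proofs, Section 3 gives an illustration, and Section 4 concludes.

## 2. Local convergence analysis

We write $B(x^*,\rho)$ and $\bar B(x^*,\rho)$ for open and closed balls, and $BL(Y,X)$ for the bounded linear operators from $Y$ to $X$. Fix $0<p\le1$ and $0<k_0\le k$. The hypotheses, which are those of [11], are

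$$x^*\in\Omega,\qquad F(x^*)=0,\qquad F'(x^*)^{-1}\in BL(Y,X), \tag{2.1}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le k_0\|x-x^*\|^p\qquad(x\in\Omega), \tag{2.2}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le k\|x-y\|^p\qquad(x,y\in\Omega). \tag{2.3}$$

Replacing $F$ by $x\mapsto F'(x^*)^{-1}F(x^*+x)$ preserves these hypotheses. It merely translates the iterates, since the factor $F'(x^*)^{-1}$ cancels in each substep. In Lemma 2.1 and in all proofs we therefore assume

$$Y=X,\qquad x^*=0,\qquad F'(0)=I.$$

We also use the Banach lemma: if $T\in BL(X,X)$ and $\|T-I\|\le\alpha<1$, then $T$ is invertible and $\|T^{-1}\|\le1/(1-\alpha)$.

**Lemma 2.1.** *Under (2.1)–(2.3) and this normalization, the remainder $E(v,w)=F'(v)w-F(w)$ satisfies, for all $v,w\in\Omega$,*

$$\|E(w,w)\|\le\frac{k}{p+1}\|w\|^{p+1}, \tag{2.4}$$

$$\|E(v,w)\|\le k_0\Big(\|v\|^p+\frac{\|w\|^p}{p+1}\Big)\|w\|. \tag{2.5}$$

*Proof.* Since $\Omega$ is convex, $F'$ is continuous and $F(0)=0$,

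$$E(v,w)=\int_0^1[F'(v)-F'(\theta w)]\,w\,d\theta .$$

For $v=w$, the bracket has norm at most $k(1-\theta)^p\|w\|^p$ by (2.3). For any $v$, adding and subtracting $I$ bounds it by $k_0\|v\|^p+k_0\theta^p\|w\|^p$, by (2.2). Now integrate. $\square$

### 2.1. Local convergence analysis of method (1.2)

Put $R_1=\big(\frac{p+1}{(p+1)k_0+k}\big)^{1/p}$. For $0\le u\le R_1$ define

$$a=k_0u^p,\qquad J_1=\frac{ku^p}{(p+1)(1-a)},\qquad c=k_0(J_1u)^p, \tag{2.6}$$

$$J_3=\frac{ku^p\big(\frac2{p+1}+J_1^p\big)}{2-a-c},\qquad J_5=\Big(1+\frac{1+k_0(J_3u)^p}{1-c}\Big)J_3 . \tag{2.7}$$

These are the functions of [11], where $(a+c)/2$ and $c$ are called $J_2$ and $J_4$.

On $[0,R_1]$ we have $a<1$, and $J_1$ increases to $J_1(R_1)=1$, so $c\le a<1$. Hence all five functions are continuous, vanish at $0$ and increase strictly. Also $J_5\ge J_3$. At $R_1$ we have $c=a$, which gives $J_3(R_1)>J_1(R_1)=1$. Thus $J_5=1$ has exactly one root $R\in(0,R_1)$, and

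$$J_1,\ J_3,\ J_5<1\quad\text{on }[0,R).$$

In particular, $R$ is the first point at which one of these three functions reaches $1$, which is the definition of the radius in [11].

**Theorem 2.1.** *Assume (2.1)–(2.3) and $\bar B(x^*,R)\subseteq\Omega$. For every $x_0\in B(x^*,R)$, the iterates of (1.2) are well defined and stay in $B(x^*,R)$, and $x_n\to x^*$. With $e_n=\|x_n-x^*\|$, for all $n\ge0$,*

$$\|y_n-x^*\|\le J_1(e_n)e_n,\qquad \|z_n-x^*\|\le J_3(e_n)e_n,\qquad e_{n+1}\le J_5(e_n)e_n. \tag{2.8}$$

*Each right-hand side is strictly less than $e_n$ unless $x_n=x^*$. For every $0<\Delta<((p+1)/k_0)^{1/p}$, the only solution of (1.1) in $\bar B(x^*,\Delta)\cap\Omega$ is $x^*$.*

*Proof.* Let $u=\|x\|<R$, and let $y,z,x_+$ be the results of the three substeps starting from $x$. All scalar functions are evaluated at $u$. Since $J_1,J_3,J_5<1$, each bound below places the new point in $B(0,R)\subseteq\Omega$.

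*First substep.* The operator $A=F'(x)$ satisfies $\|A-I\|\le a<1$, so it is invertible. Since $Ay=E(x,x)$, (2.4) gives

$$\|y\|\le\frac{ku^{p+1}}{(p+1)(1-a)}=J_1u. \tag{2.9}$$

Therefore $C=F'(y)$ satisfies $\|C-I\|\le k_0\|y\|^p\le c$. By the Banach lemma, $A$, $C$ and $\frac12(A+C)$ are all invertible, and

$$\|A^{-1}\|\le\frac1{1-a},\qquad\|C^{-1}\|\le\frac1{1-c},\qquad\|(A+C)^{-1}\|\le\frac1{2-a-c}. \tag{2.10}$$

*Second substep.* We have $(A+C)z=E(x,x)+E(y,x)$. Lemma 2.1, (2.9) and $k_0\le k$ give

$$\|z\|\le\frac{\frac{k}{p+1}+k_0\big(J_1^p+\frac1{p+1}\big)}{2-a-c}\,u^{p+1}\le J_3u. \tag{2.11}$$

*Third substep.* We have $Cx_+=E(y,z)$. By (2.5) and $c<1$,

$$\|x_+\|\le\frac{c+k_0\|z\|^p}{1-c}\,\|z\|\le\Big(1+\frac{1+k_0\|z\|^p}{1-c}\Big)\|z\|. \tag{2.12}$$

Inserting (2.11) yields $\|x_+\|\le J_5u$.

*Convergence.* By induction, the iterates are well defined, satisfy (2.8), and have $e_n\le e_0$. As $J_5$ is increasing, $e_n\le J_5(e_0)^ne_0\to0$.

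*Uniqueness.* If $w\in\Omega$ and $F(w)=0$, then $w=E(0,w)$. By (2.5),

$$\|w\|\le\frac{k_0}{p+1}\|w\|^{p+1}, \tag{2.13}$$

so either $w=0$ or $\|w\|^p\ge(p+1)/k_0$. $\square$

### 2.2. Local convergence analysis of method (1.3)

Keep the notation (2.6), and define on $[0,R_1]$

$$t=\frac{1+c}{1-a},\qquad H_2=(1+t+t^2)J_1,\qquad H_4=\Big(1+\frac{1+k_0(H_2u)^p}{1-c}\Big)H_2. \tag{2.14}$$

These again agree with [11], where $H_1=J_1$ and $H_3=c$. The functions $H_2$ and $H_4$ are continuous, vanish at $0$ and increase strictly, and $H_4\ge H_2\ge3J_1$. So $H_4=1$ has exactly one root $R'\in(0,R_1)$. It is the first point at which one of $J_1,H_2,H_4$ reaches $1$, and hence is the radius $R'$ of [11].

**Theorem 2.2.** *Assume (2.1)–(2.3) and $\bar B(x^*,R')\subseteq\Omega$. For every $x_0\in B(x^*,R')$, the iterates of (1.3) are well defined and stay in $B(x^*,R')$, and $x_n\to x^*$. With $e_n=\|x_n-x^*\|$, for all $n\ge0$,*

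$$\|y_n-x^*\|\le J_1(e_n)e_n,\qquad \|z_n-x^*\|\le H_2(e_n)e_n,\qquad e_{n+1}\le H_4(e_n)e_n. \tag{2.15}$$

*Each right-hand side is strictly less than $e_n$ unless $x_n=x^*$. The uniqueness assertion of Theorem 2.1 also holds.*

*Proof.* Let $u=\|x\|<R'$. The first substep is unchanged, so (2.9) and (2.10) hold. The second substep reads

$$Az=Ay-2F(y)+CA^{-1}F(y). \tag{2.16}$$

Substituting $F(y)=Ay-E(x,y)$ in the last term turns the right side into $E(x,y)+E(y,y)-CA^{-1}E(x,y)$. Thus

$$Az=E(y,y)+(A-C)A^{-1}E(x,y). \tag{2.17}$$

By (2.5) and $c\le a$, both remainders have norm at most $(a+c)\|y\|$. Also $\|A-C\|\le a+c$. With $s=(a+c)/(1-a)$, which is less than $t$, we obtain

$$\|z\|\le(s+s^2)\|y\|\le(1+t+t^2)J_1u=H_2u.$$

So $z\in B(0,R')$, and (2.12) gives $\|x_+\|\le H_4u$. Induction yields (2.15) and $e_n\le H_4(e_0)^ne_0\to0$. Uniqueness is (2.13). $\square$

**Remark 2.1.** Under the hypotheses of the respective theorems, the same identities give more than was required:

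$$e_{n+1}=O\big(e_n^{(1+p)^2}\big)\ \text{ for (1.2)},\qquad e_{n+1}=O\big(e_n^{(1+p)(1+2p)}\big)\ \text{ for (1.3)}.$$

Indeed, the bounds (2.10) are uniform for $u\le R_1$, and $\|y\|=O(u^{1+p})$. For (1.2), (2.11) gives $\|z\|=O(u^{1+p})$. For (1.3), (2.17) and (2.5) give

$$\|z\|=O\big(\|y\|^{1+p}+u^{2p}\|y\|\big)=O\big(u^{(1+p)^2}\big),$$

because $1+3p\ge(1+p)^2$. In both cases the first inequality of (2.12) gives $\|x_+\|=O(u^{p(1+p)}\|z\|)$, and the claims follow. For $p=1$ the second exponent is six; compare [7].

## 3. Numerical examples

Since the radii are unchanged, the examples in [11] apply as they stand. We add one that can be followed by hand. It plays no part in the proofs.

**Example 3.1.** Let $F(x)=x+x^2/2$ on $\Omega=\mathbb R$, with $x^*=0$. Then $p=k_0=k=1$ and $E(v,w)=vw-w^2/2$. The radii are $R\approx0.428$ and $R'\approx0.195$. The other zero of $F$ is $-2$, so the uniqueness radius $((p+1)/k_0)^{1/p}=2$ cannot be enlarged. Table 1 shows one iteration from $x_0=0.1$.

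**Table 1.** Errors and bounds for Example 3.1, rounded to three digits

| Point | Error, method (1.2) | Bound (2.8) | Error, method (1.3) | Bound (2.15) |
|---|---|---|---|---|
| $y_0$ | $4.55\cdot10^{-3}$ | $5.56\cdot10^{-3}$ | $4.55\cdot10^{-3}$ | $5.56\cdot10^{-3}$ |
| $z_0$ | $2.16\cdot10^{-4}$ | $5.57\cdot10^{-3}$ | $4.44\cdot10^{-5}$ | $1.87\cdot10^{-2}$ |
| $x_1$ | $9.54\cdot10^{-7}$ | $1.12\cdot10^{-2}$ | $2.00\cdot10^{-7}$ | $3.79\cdot10^{-2}$ |

## 4. Conclusions

Both theorems of [11] follow, under their original hypotheses, from the Banach lemma and one integral formula for the remainder $E$. Each substep contributes one exact identity, and uniqueness comes from $E(0,w)$. The identity (2.17) supplies the cancellation needed to justify the published error bounds and radius for the sixth-order method.
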